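\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Reg}{Reg}

\title{Generalized Gradient Bandits: A Sharp Criterion for Finding the Best Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the gradient bandit algorithm finds the best arm once its softmax policy is replaced by a discrete choice model, as proposed by \citet{melo}. For arms with distinct means and mutually absolutely continuous reward laws, we prove: (i) under every generalized nested logit model, the policy converges almost surely to a single arm, and an explicit rule gives exactly the set of possible limits; (ii) the nested logit algorithm has linear expected regret if and only if the two best arms share a nest whose parameter is below $m/(m+1)$, where $m$ is the number of arms outside that nest; and (iii) in a wider class of random utility models, convergence on all instances is decided, apart from a boundary case, by the tails of the binary choice probabilities. The criteria are the same for all bounded, non-summable step sizes. They show that nesting similar arms can destroy the global convergence of softmax, and that an arbitrarily small change in the shares restores it.
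\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $n$ arms and sees only the reward of that arm. The Gradient Bandit Algorithm \citep[Chapter 2.8]{sutton} runs stochastic gradient ascent on the parameters of a softmax policy. It has no explicit exploration device, yet it converges almost surely to the best arm for every constant step size \citep{mei24}.

Softmax is the multinomial logit (MNL) model of discrete choice, which cannot express that some alternatives are close substitutes. \citet{melo} therefore replace it with a generalized nested logit (GNL) model, so that a reward is shared among related arms. In their simulations, nested logit (NL) models improve on softmax for some nest structures and fall behind for others. They give no convergence guarantee. This leaves a basic question: for which choice models does the algorithm learn the best arm?

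We answer this question for the whole GNL family. Our contributions are threefold.

First, we identify all possible limits. Let $\nu_{k|a}$ be the scale of the exponential tail of the difference between the utility shocks of arms $k$ and $a$. In a GNL model this number can be read off the nests. Define $M_a$ by
\[
M_a=\sum_{k\ne a}(\nu_{k|a}-M_a)_+ ,
\]
and say that $k\neq a$ is in the \emph{shadow} of $a$ if $\nu_{k|a}<M_a$. The policy converges almost surely to a single arm. For Gaussian, nondegenerate Bernoulli, or any other mutually absolutely continuous rewards, \emph{arm $a$ is the limit with positive probability if and only if every better arm is in its shadow} (Theorem~\ref{thm:main}). The critical case $\nu_{k|a}=M_a$ is included. On successful runs we also obtain the exact growth of the preferences and of the regret.

Second, we derive a sharp threshold for the NL algorithm. It can fail exactly when the two best arms share a nest with parameter $\mu_\ell<m/(m+1)$, where $m$ counts the arms outside the nest (Corollary~\ref{cor:nl}). Hence every NL model other than softmax fails on some instance once enough inferior arms are added. Small steps are no remedy: in one GNL model, started from zero preferences, the failure probability tends to one as the step size tends to zero. Giving each arm a small share in a nest of its own removes all shadows.

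Third, we go beyond GNL, to a class of differentially consistent random utility models. If $\nu_{i|a}>\frac1n\sum_{k\ne a}\nu_{k|a}$ for all $i\ne a$, the algorithm always finds the best arm. If one of these inequalities is strictly reversed, it has linear regret on some instance (Theorem~\ref{thm:arum}).

A heuristic with three arms explains the threshold. Let arms $1$ and $2$ share a nest with parameter $\mu_\ell$, and suppose that arm $2$ has taken the lead. Comparisons with the inferior arm $3$ move the preferences along $(0,x,-x)$, where $e^{2x}$ is of order $t$. The best arm is then sampled with probability of order $e^{-x/\mu_\ell}\approx t^{-1/(2\mu_\ell)}$, which is summable when $\mu_\ell<1/2$.

Our results are asymptotic and assume distinct means. Outside GNL we leave the boundary case open, and models with lighter than exponential tails, such as probit, are not covered.

\subsection{Related literature}

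For softmax, almost sure convergence was proved by \citet{mei23} for small constant steps and by \citet{mei24} for all constant steps; see also \citet{robertson} and, in continuous time, \citet{jia}. These are the closest results to ours. We borrow from \citet{mei23,mei24} the observation that cumulative drift dominates cumulative noise at any step size. The proof of \citet{mei24} also uses that the ratio of two choice probabilities depends only on the two preferences, which is false for nested models. Expected regret under softmax is studied by \citet{baudry}, \citet{lat1,lat2} and \citet{jia}.

Convergence to a suboptimal arm is known for natural and normalized policy gradients \citep{chung,mei21}, where aggressive stochastic updates cause it. The failure found here occurs with the plain unbiased gradient and one parameter per arm, and it can occur with exact gradients. \citet{mei20} and \citet{labbi} analyze other replacements for softmax, namely the escort transform and regularized $f$-softargmax policies. To our knowledge, the possible limits of the GNL algorithm have not been determined before.

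Our method adapts the fluid limits of queueing theory \citep{dai}, with time measured by the cumulative trace of the Hessian of the surplus function. The comparison with a maximum-margin ray in Section~\ref{s4} follows an idea of \citet{soudry}.

\medskip
\noindent{\bfseries Notation:} We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The letters $c$ and $K$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$. Subscripts of vectors refer to arms.

\section{Discrete Choice Review}\label{s2}

This section introduces the choice models and the algorithm, and collects the estimates used later.

\subsection{The ARUM class}

Let $A=\{1,\dots,n\}$, $n\ge2$, and let $\epsilon\in\R^n$ be an integrable random vector with a density. The associated additive random utility model (ARUM) has surplus function $E(u)=\E\max_i\{u_i+\epsilon_i\}$ and choice probabilities $p(u)=\nabla E(u)$. If $E$ is twice continuously differentiable, put
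\[
H=\nabla^2E,\qquad w_{ik}=-H_{ik}\ge0\quad(i\ne k),\qquad h=\sum_{i<k}w_{ik}.
\]
The rows of $H$ sum to zero, so that
\begin{equation}\label{eq:lap}
H_{ii}=\sum_{k\ne i}w_{ik},\qquad \la x,Hr\ra=\sum_{i<k}w_{ik}(x_i-x_k)(r_i-r_k)\quad(x,r\in\R^n).
\end{equation}
The following assumption is in force throughout.

\begin{ass}\label{ass:model}
The surplus function is twice continuously differentiable, all choice probabilities are positive, and there are $C,c_0>0$ such that:
\begin{itemize}
\item[(a)] $H_{ii}\le Cp_i$ for all $i$;
\item[(b)] $w_{ik}\ge c_0p_ip_k$ for all $i\ne k$;
\item[(c)] for all $k\ne a$ there is $\nu_{k|a}\in(0,\infty)$ with $\ln\P(\epsilon_k-\epsilon_a>x)=-x/\nu_{k|a}+o(x)$ as $x\to\infty$.
\end{itemize}
\end{ass}

Condition (a) is the differential consistency of \citet{abernethy}. Condition (b) holds in every generalized extreme value model, because the mixed second derivatives of its generator are nonpositive. We set $\nu_{a|a}=0$.

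\begin{dfn}
For $a\in A$, let $M_a$ be the unique solution of $M=\sum_{k\neq a}(\nu_{k|a}-M)_+$. The \emph{shadow} of $a$ is
\[
S_a=\{k\ne a:\nu_{k|a}<M_a\}.
\]
The vector $v^a\in\R^n$ has entries $v^a_a=M_a$ and $v^a_k=-(\nu_{k|a}-M_a)_+$ for $k\ne a$. The model is \emph{balanced} if
\begin{equation}\label{eq:bal}
\nu_{i|a}\ge\frac1n\sum_{k}\nu_{k|a}\qquad\text{for all }i\ne a,
\end{equation}
and \emph{strictly balanced} if all these inequalities are strict.
\end{dfn}

The function $x\mapsto x-\sum_{k\ne a}(\nu_{k|a}-x)_+$ is strictly increasing and vanishes at $M_a$. Hence $0<M_a<\max_k\nu_{k|a}$. Evaluating it at $\min_{i\ne a}\nu_{i|a}$ shows that the model is balanced exactly when all shadows are empty. It is strictly balanced exactly when $\nu_{i|a}>M_a$ for all $i\ne a$.

We measure how far an arm is ahead by
\[
d_a(u)=\min_{k\ne a}\frac{u_a-u_k}{\nu_{k|a}},\qquad d(u)=\max_a d_a(u).
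\]
Arm $a$ \emph{leads} if $d_a(u)>0$. If no arm leads, then $d(u)=0$ and we speak of a \emph{tie}. Given $a\in\argmax_i u_i$, we write $g_k=(u_a-u_k)/\nu_{k|a}$ for $k\ne a$, so that $d=\min_{k\ne a}g_k$. We call $k\in A$ \emph{active} if $u_a-u_k=\nu_{k|a}d(u)$. Thus the leader is active, and at a tie the active arms are the maximizers of $u$.

\begin{lem}\label{lem:arum}
Let $a\in\argmax_i u_i$ and $k\ne a$. Then $p_a\ge c$, $h\asymp1-p_a$, and
\begin{equation}\label{eq:sandwich}
p_k\le\P(\epsilon_k-\epsilon_a>u_a-u_k)\le1-p_a .
\end{equation}
Consequently, $p_a\to1$ as $d\to\infty$, and $p_k/h\le\exp\big(d-g_k+o(\|u\|)\big)$ as $\|u\|\to\infty$.
\end{lem}
\begin{proof}
We have $p_a(u)\ge p_a(0)$, and
\[
c_0p_a(1-p_a)\le H_{aa}\le h\le\sum_{k\ne a}H_{kk}\le C(1-p_a).
\]
If $k$ is chosen then it beats $a$, and if it beats $a$ then $a$ is not chosen. This is \eqref{eq:sandwich}. For the last bound, apply its left inequality to $k$ and its right inequality to an arm attaining $d$.
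\end{proof}

\subsection{The Generalized Nested Logit model}

A GNL model \citep{wen} is specified by shares $\sigma_{i\ell}\ge0$ and nest parameters $\mu_\ell\in(0,1]$. The nests $N_\ell=\{i:\sigma_{i\ell}>0\}$ are nonempty and cover $A$. With $G_\ell=\sum_i(\sigma_{i\ell}e^{u_i})^{1/\mu_\ell}$, the choice probabilities are
\begin{equation}\label{eq:gnl}
p_i=\sum_\ell\pi_\ell q_{i\ell},\qquad \pi_\ell=\frac{G_\ell^{\mu_\ell}}{\sum_{\ell'}G_{\ell'}^{\mu_{\ell'}}},\qquad q_{i\ell}=\frac{(\sigma_{i\ell}e^{u_i})^{1/\mu_\ell}}{G_\ell}.
\end{equation}
This is an ARUM \citep{mcfadden}. We do not need the shares to be normalized. A top-level scale $\mu\ne1$ is removed by dividing $u$ and $\mu_\ell$ by $\mu$, dividing the step sizes by $\mu^2$, and replacing $\sigma_{i\ell}$ with $\sigma_{i\ell}^{1/\mu}$.

\begin{lem}\label{lem:gnl}
Every GNL model satisfies Assumption~\ref{ass:model}, and for $k\ne a$
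\[
\nu_{k|a}=\begin{cases}\max\{\mu_\ell:k\in N_\ell\}&\text{if every nest containing $k$ contains $a$},\\ 1&\text{otherwise.}\end{cases}
\]
For all arms $i,j,k$,
\begin{equation}\label{eq:ultra}
\nu_{i|k}\le\max\{\nu_{i|j},\nu_{j|k}\}.
\end{equation}
Moreover, if $a\in\argmax_i u_i$ and $k\ne a$, then:
\begin{itemize}
\item[(i)] $h\asymp e^{-d}$ and $p_k\le Ke^{-g_k}$;
\item[(ii)] if $\nu_{k|a}<1$, then $p_k\asymp e^{-g_k}$, and $w_{kj}\le Kp_ke^{-(u_a-u_j)}$ for $j\ne a,k$;
\item[(iii)] $\nu_{k|a}w_{ak}=p_k+o(h)$ as $d\to\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Differentiating \eqref{eq:gnl} gives
\begin{equation}\label{eq:w}
w_{ik}=p_ip_k+\sum_\ell\Big(\frac1{\mu_\ell}-1\Big)\pi_\ell q_{i\ell}q_{k\ell}.
\end{equation}
This yields (b) with $c_0=1$, and (a) with the constant $C=1/\min_\ell\mu_\ell$ of \citet{melo}. To compute $\P(\epsilon_k-\epsilon_a>x)$ for $x\ge0$, put $u_a=0$, $u_k=-x$, and send the other preferences to $-\infty$. A nest containing both arms contributes a term of order $e^{-x/\mu_\ell}$ to $p_k$. A nest containing $k$ but not $a$ contributes a term of order $e^{-x}$. Hence the probability is $\asymp e^{-x/\nu_{k|a}}$. This proves (c) and, by Lemma~\ref{lem:arum}, also (i).

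Inequality \eqref{eq:ultra} is trivial unless the arms are distinct and its right side is below one. In that case every nest of $i$ contains $j$, hence also $k$, and $\nu_{i|k}=\nu_{i|j}$.

If $a,j\in N_\ell$, then $\pi_\ell\asymp1$ and $q_{j\ell}\asymp e^{-(u_a-u_j)/\mu_\ell}$. When $\nu_{k|a}<1$, all nests of $k$ contain $a$, so (ii) follows from \eqref{eq:gnl}, \eqref{eq:w} and (i). Finally, as $d\to\infty$,
\[
w_{ak}=\sum_{\ell:\,a\notin N_\ell}\pi_\ell q_{k\ell}+\sum_{\ell:\,a\in N_\ell}\frac{\pi_\ell q_{k\ell}}{\mu_\ell}+o(p_k).
\]
The first sum vanishes unless $\nu_{k|a}=1$. In the second, every nonzero term has $\mu_\ell\le\nu_{k|a}$, and those with $\mu_\ell<\nu_{k|a}$ are $o(e^{-d})$. This gives (iii).
\end{proof}

\begin{exm}[MNL Model]
Here $\nu_{k|a}=1$ for $k\ne a$, and $M_a=(n-1)/n$. The model is strictly balanced.
\end{exm}

\begin{exm}[NL Model]\label{ex:nl}
Here the nests partition $A$. Let $a\in N_\ell$ and $m=n-|N_\ell|$. The $m$ outside arms have $\nu_{k|a}=1$ and are not in $S_a$. The other arms of $N_\ell$ have $\nu_{k|a}=\mu_\ell$. They are in $S_a$ if and only if $\mu_\ell<m(1-\mu_\ell)$, that is, $\mu_\ell<m/(m+1)$.
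\end{exm}

\subsection{The generalized gradient bandit algorithm}

We state the algorithm of \citet{melo} for a general ARUM, step-size schedule and baseline.

\begin{tcolorbox}
\begin{algo}[Generalized Gradient Bandit Algorithm]{\ \\}\label{algo}
{\bfseries Input}: Choice model $p$, step sizes $\alpha_t$, initial preferences $u(1)$\\
{\bfseries For $t=1,2,\dots$ do}:
\begin{itemize}
\item Compute a baseline $B_t$ from the past arms and rewards
\item Sample $I_t$ from $p(u(t))$ and observe its reward $R_t$
\item Update $u(t+1)=u(t)+\alpha_t(R_t-B_t)\nabla\ln p_{I_t}(u(t))$.
\end{itemize}
\end{algo}
\end{tcolorbox}

\begin{ass}\label{ass:run}
Each arm has a fixed reward law with finite variance, from which rewards are drawn independently. The means are distinct, and the arms are labeled so that $r_1>\dots>r_n$. The step sizes are deterministic, $0<\alpha_t\le\bar\alpha$, and $\Lambda_t=\sum_{s<t}\alpha_s\to\infty$. For a constant $\beta$, the baseline satisfies $|B_t|\le\beta(1+b_t)$, where $b_t=t^{-1}\sum_{s<t}|R_s|$.
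\end{ass}

This assumption is also in force throughout. It allows constant baselines and the running average of the rewards. The update preserves $\sum_iu_i$, and we normalize this sum to zero. The regret is $\Reg_T=\sum_{t\le T}(r_1-r_{I_t})$.

Let $\F_t$ be the history before round $t$. The baseline does not affect the mean update, so
\begin{equation}\label{eq:rec}
u(t)=u(1)+\sum_{s<t}\alpha_sH(u(s))r+\Xi(t),
\end{equation}
where $\Xi$ is a martingale. Since $|H_{ik}|\le Cp_i$, we have $\sum_iH_{ik}^2/p_i\le2CH_{kk}$, and therefore
\begin{equation}\label{eq:var}
\E\big[(u_k(t+1)-u_k(t))^2\mid\F_t\big]\le K(1+B_t^2)\,\alpha_t^2H_{kk}(u(t)).
\end{equation}
Both drift and noise are thus controlled by the clock
\[
Z_t=\sum_{s<t}\alpha_sh(u(s)).
\]

We use the strong law for square-integrable martingales \citep[Sections 12.13--12.14]{williams} in the following form. Suppose the increments have conditional variances at most $Kx_t$, where $x_t\ge0$ and $K$ may be random. Then, almost surely, the martingale converges if $\sum x_t<\infty$, and it is $o(\sum_{s<t}x_s)$ otherwise.

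\begin{lem}\label{lem:noise}
Almost surely, $\sup_tb_t<\infty$, $Z_t\to\infty$ and $\Xi(t)=o(Z_t)$. Moreover, for all $b,\zeta,\delta>0$ there is $L$, depending on the step sizes only through $\bar\alpha$, such that for every $s$, on $\{b_s\le b\}$,
\[
\P\big(\|\Xi(t)-\Xi(s)\|\le\zeta(L+Z_t-Z_s)\text{ for all }t\ge s\mid\F_s\big)\ge1-\delta .
\]
\end{lem}
\begin{proof}
Let $\Gamma$ be a martingale with $\Gamma_s=0$ whose increments have conditional second moments at most $Kx_t$. Here $K$ is deterministic and $x_t$ is $\F_t$-measurable. With $X_t=L+\sum_{s\le j<t}x_j$, the process $\|\Gamma_t\|^2/X_t^2+K/X_t$ is a nonnegative supermartingale. Hence
\begin{equation}\label{eq:max}
\P\big(\|\Gamma_t\|>\zeta X_t\text{ for some }t\ge s\mid\F_s\big)\le K/(\zeta^2L).
\end{equation}
Apply this to the centered sums of $|R_t|$, with $x_t=1$ and $L=s$. It shows that $\sup_{t\ge s}b_t\le b_s+K+x$ with conditional probability at least $1-K/x^2$. In particular, $\sup_tb_t<\infty$. On $\{b_s\le b\}$, the baseline stays below a constant in absolute value with conditional probability at least $1-\delta/2$. Stop $\Xi$ when this constant is exceeded. Then \eqref{eq:var} and \eqref{eq:max} give the last assertion.

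If $Z_t$ were bounded, $u(t)$ would converge by \eqref{eq:rec} and the strong law. Then $h(u(t))$ would have a positive limit, forcing $Z_t\to\infty$. So $Z_t\to\infty$, and the strong law gives $\Xi(t)=o(Z_t)$.
\end{proof}

It follows that $\|u(t)\|=O(Z_t)$. We say that the run \emph{settles on} $a$ if
\[
\liminf_{t\to\infty}d_a(u(t))/Z_t>0.
\]
By Lemma~\ref{lem:arum}, this implies $p_a(u(t))\to1$.

\section{Limit Paths of the Preference Dynamics}\label{s3}

In this section we show that the algorithm settles on some arm. On the scale of the clock $Z_t$ the noise disappears, and the preferences obey a few deterministic rules.

\begin{dfn}\label{def:path}
Let $U\subseteq A$ with $|U|\ge2$. A \emph{limit path} on $U$ is a Lipschitz function $y:[z_-,z_+)\to\R^U$ whose entries sum to zero, together with measurable weights $\omega_{ik}=\omega_{ki}\ge0$, such that almost everywhere:
\begin{itemize}
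\item[(L1)] $\sum_{i<k}\omega_{ik}=1$ and $\dot y_i=\sum_{k\ne i}\omega_{ik}(r_i-r_k)$;
\item[(L2)] $\omega_{ik}=0$ unless both $i$ and $k$ are active.
\end{itemize}
For a GNL model we also require:
\begin{itemize}
\item[(L3)] if $a$ leads and $i,k\ne a$, then $\omega_{ik}=0$ unless $\nu_{i|a}=\nu_{k|a}=1$.
\end{itemize}
Leaders and active arms are computed within $U$.
\end{dfn}

\begin{lem}\label{lem:compact}
For each $j$, consider a deterministic sequence of zero-sum preferences that satisfies \eqref{eq:rec}, with steps in $(0,\bar\alpha]$ and $Z_t\to\infty$. Let $L_j\to\infty$. Suppose that the $j$-th sequence has $\|u(1)\|=O(L_j)$, and $\max\{\|\Xi(t)\|:Z_t\le zL_j\}=o(L_j)$ for every $z$. Define by linear interpolation
\[
y^{(j)}(Z_t/L_j)=\frac{u(t)}{L_j},\qquad W^{(j)}_{ik}(Z_t/L_j)=\frac1{L_j}\sum_{s<t}\alpha_sw_{ik}(u(s)).
\]
Then, along a subsequence and locally uniformly on $[0,\infty)$, $y^{(j)}$ converges to a limit path $y$ on $A$, and $W^{(j)}_{ik}(z)\to\int_0^z\omega_{ik}$.
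\end{lem}
\begin{proof}
The functions $W^{(j)}_{ik}$, $i<k$, are nondecreasing and sum to $z$. They are therefore $1$-Lipschitz, and a subsequence converges. Passing to the limit in \eqref{eq:rec} gives (L1).

Suppose $k$ is inactive at $y(z)$. For large $j$, and all rounds with $Z_t/L_j$ in a neighborhood of $z$, arm $k$ is not a maximizer of $u(t)$ and $g_k-d\ge cL_j$. By Lemma~\ref{lem:arum}, $w_{ik}/h\le Cp_k/h\to0$ uniformly over these rounds. So the limit of $W^{(j)}_{ik}$ is constant near $z$, which gives (L2). In the same way, Lemma~\ref{lem:gnl}(ii) gives (L3).
\end{proof}

By Lemma~\ref{lem:noise}, almost every run can be used as the $j$-th sequence for all $j$, with any $L_j\to\infty$. We call the resulting paths the \emph{limit paths of the run}. They start at $y(0)=0$.

\subsection{Paths with a fixed leader}

\begin{lem}\label{lem:grow}
Along every limit path, $\la r,\dot y\ra\ge\min_{i\ne k}(r_i-r_k)^2$ almost everywhere. There is $\kappa>0$, depending only on $r$ and the model, such that $\dot d\ge\kappa$ almost everywhere on any interval where an arm $a$ leads and no better arm is active.
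\end{lem}
\begin{proof}
The first claim follows from $\la r,\dot y\ra=\sum_{i<k}\omega_{ik}(r_i-r_k)^2$. For the second, the Lipschitz function $y_a-y_k-\nu_{k|a}d(y)$ is nonnegative and vanishes when $k$ is active. So, almost everywhere, $\dot y_a-\dot y_k=\nu_{k|a}\dot d$ for active $k$, while $\dot y_k=0$ for inactive $k$. Summing gives $\dot y_a=\bar\nu\dot d$, where $\bar\nu>0$ is the average of $\nu_{k|a}$ over the active arms. As $\dot y_a\ge0$, we get $\dot d\ge0$ and $\|\dot y\|\le K\dot d$. Now apply the first claim.
\end{proof}

The next lemma is the source of the number $M_a$. It holds both forward and backward in time.

\begin{lem}\label{lem:level}
Let $y$ be a limit path on $U$ with $y(z_0)=0$, and let $a$ lead on an open interval $I$ that has $z_0$ as an endpoint. Write $\nu_k=\nu_{k|a}$. Suppose that $y_i\ge0$ on $I$ for some $i\ne a$. Call $z\in I$ a \emph{record time} if $d(y(z))\ge d(y(z'))$ for all $z'$ between $z_0$ and $z$. Then at every record time
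\begin{equation}\label{eq:level}
\sum_{k\in U\setminus\{a\}:\ \nu_k\le\nu_i}|y_k(z)|\le d(y(z))\Big(\sum_{k\in U}(\nu_k-\nu_i)_+-\nu_i\Big).
\end{equation}
In particular, $\nu_i\le M_a$ and $\nu_i<\max_{k\in U}\nu_k$.
\end{lem}
\begin{proof}
On $I$ we have $y_a\ge y_i+\nu_id\ge\nu_id$. If $k\neq a$ is active at a time $z'$ between $z_0$ and $z$, then
\[
y_k(z')=y_a(z')-\nu_kd(y(z'))\ge-(\nu_k-\nu_i)_+\,d(y(z)).
\]
Thus $y_k$ cannot move while it is below this level. Since $y_k(z_0)=0$, it never gets below the level between $z_0$ and $z$. In particular, $y_k(z)\ge0$ if $\nu_k\le\nu_i$. Insert the bounds for $y_a$ and for the arms with $\nu_k>\nu_i$ into $\sum_ky_k(z)=0$ to get \eqref{eq:level}. Record times exist by continuity, so $0<\nu_i\le\sum_{k\in U}(\nu_k-\nu_i)_+$. This implies the last two claims.
\end{proof}

For a GNL model, divide the arms other than the leader $a$ into \emph{classes} according to the value of $\nu_{k|a}$. By (L3), the members of a class interact only with each other and with $a$. Hence, while $a$ leads:
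\begin{itemize}
\item[(M)] If a class contains an arm better than $a$, the preference of its best member is nondecreasing. If it contains an arm worse than $a$, the preference of its worst member is nonincreasing.
\end{itemize}

\subsection{Changes of the leader}

\begin{prop}\label{prop:ties}
Let the model be GNL or strictly balanced. Then a limit path has finitely many ties. At each tie in the interior of its domain, the new leader is strictly better than the old one.
\end{prop}
\begin{proof}
Suppose there is a tie at $z_0$, and let $V$ be the set of maximizers of $y(z_0)$. The arms outside $V$ are inactive near $z_0$. So, after subtracting a constant, the restriction of $y$ to $V$ is a limit path near $z_0$, and it vanishes at $z_0$.

\emph{Step 1: isolated ties.} Let $a$ lead just before $z_0$ and $a'$ just after. We show that $a'$ is better than $a$, working with the restriction to $V$.

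Suppose the model is strictly balanced. The best arm of $V$ has a nondecreasing preference, which is nonnegative after $z_0$. By Lemma~\ref{lem:level}, this arm must be $a'$. Likewise, the worst arm of $V$ has a nonnegative preference before $z_0$, and it must be $a$.

Suppose the model is GNL. If an arm worse than $a$ maximized $\nu_{\cdot|a}$ over $V$, then by (M) some maximizer would have a nonnegative preference before $z_0$. Lemma~\ref{lem:level} excludes this. The same reasoning applies after $z_0$, and we obtain:
\begin{itemize}
\item every maximizer of $\nu_{\cdot|a}$ over $V$ is better than $a$;
\item every maximizer of $\nu_{\cdot|a'}$ over $V$ is worse than $a'$.
\end{itemize}
Assume that $a'$ is not better than $a$, and let $i$ maximize $\nu_{\cdot|a}$. Then $\nu_{a'|a}<\nu_{i|a}$, so \eqref{eq:ultra} gives $\nu_{i|a}\le\nu_{i|a'}$. Using \eqref{eq:ultra} again, for every $k\in V$,
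\[
\nu_{k|a'}\le\max\{\nu_{k|a},\nu_{a|a'}\}\le\max\{\nu_{i|a'},\nu_{a|a'}\}.
\]
Hence $i$ or $a$ maximizes $\nu_{\cdot|a'}$. Neither is worse than $a'$, a contradiction.

\emph{Step 2: every tie is followed by an interval without ties.} We use induction on $|U|$. If $V\ne U$, apply the induction hypothesis to the restriction to $V$. If $V=U$, then $y(z_0)=0$, and Lemma~\ref{lem:grow} gives $y(z)\ne0$ for $z>z_0$. Every later tie thus involves a proper subset of $U$, and is followed by an interval without ties. In particular, there are times with a leader arbitrarily soon after $z_0$. From any such time on, the successive ties are isolated, so by Step 1 there are fewer than $|U|$ of them. Hence there are fewer than $|U|$ ties after $z_0$, which completes the induction.

By Step 2, the successive ties after $z_-$ are isolated, and Step 1 applies to each of them.
\end{proof}

\begin{thm}\label{thm:settle}
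Let the model be GNL or strictly balanced. Then almost surely the run settles on some arm $J$, and $J$ leads on $(0,\infty)$ in every limit path of the run.
\end{thm}
\begin{proof}
Fix a run for which the almost sure conclusions of Lemma~\ref{lem:noise} hold. Let $a$ be the best arm that leads at some time in some limit path of the run. There are rounds $t_j\to\infty$ with $d_a(u(t_j))\ge cZ_{t_j}$.

Suppose that $a$ fails to lead in infinitely many rounds, and let $\tau_j$ be the first such round after $t_j$. Take a limit path with $L_j=Z_{\tau_j}$, along a subsequence for which $Z_{t_j}/L_j\to z_0$. Then $d_a(y(z_0))\ge cz_0$ and $d_a(y(1))\le0$, so $z_0<1$. Also $d_a(y)\ge0$ on $[z_0,1]$. By Proposition~\ref{prop:ties}, there is an isolated tie at time $1$, with $a$ leading before it and a better arm leading after it. This contradicts the choice of $a$.

So $a$ leads in all late rounds, and no other arm can lead in a limit path of the run. By Proposition~\ref{prop:ties}, these paths have no tie in $(0,\infty)$. Taking $L_j=Z_{t_j}$ for an arbitrary sequence $t_j\to\infty$ now shows that $\liminf d_a(u(t))/Z_t>0$.
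\end{proof}

\section{Convergence of the Generalized Gradient Bandit Algorithm}\label{s4}

We now determine the possible values of $J$. In the first two subsections the model is GNL, and constants may depend on the run.

\subsection{A necessary condition}

Limit paths readily exclude a better arm with $\nu_{i|J}>M_J$. The case of equality needs estimates on the algorithm itself.

\begin{prop}\label{prop:nec}
For a GNL model, almost surely every arm better than $J$ belongs to $S_J$.
\end{prop}
\begin{proof}
Fix $a$ and work on the event $\{J=a\}$, in late rounds. Write $\nu_k=\nu_{k|a}$ and $M=M_a<1$, and put
\[
Q=\{k\ne a:\nu_k\le M\},\qquad D=\{k:\nu_k>M\}\ne\emptyset,
\]
\[
p_Q=\sum_{k\in Q}p_k,\qquad Y_k(t)=\sum_{s<t}\alpha_sp_k(u(s)).
\]
By (M) and Lemma~\ref{lem:level}, every arm better than $a$ lies in $Q$. Suppose that one of them has $\nu_i=M$, and let $i$ be the best such arm. We derive a contradiction in three steps.

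\emph{Step 1: the arms of $Q$ use a vanishing fraction of the clock.} Take any limit path of the run. By (M), $y_i\ge0$, and the right side of \eqref{eq:level} is zero. So $y_k=0$ at all record times for $k\in Q$. Record times are unbounded, since $d(y(z))\ge cz$. By (L3), $y_k(z)=(r_k-r_a)\int_0^z\omega_{ak}$ for $k\in Q$. Hence $\omega_{ak}=0$ almost everywhere. This holds for all limit paths of the run, and $w_{ak}\asymp p_k$. Therefore
\begin{equation}\label{eq:rare}
\sum_{k\in Q}Y_k(t)=o(Z_t).
\end{equation}

\emph{Step 2: a lower bound on $p_Q$.} Let $\gamma=\max_Dg_k-\min_Dg_k$. We claim that
\begin{equation}\label{eq:pQ}
p_Q\ge c\,e^{-\gamma}h .
\end{equation}
For $k\in Q$, Lemma~\ref{lem:gnl}(ii) gives $(Hr)_k=w_{ak}(r_k-r_a)+o(p_k)$. By \eqref{eq:var}, the increments of $u_k$ have conditional variance at most $K\alpha_tp_k$. The strong law leaves two possibilities. Either $Y_k$ is bounded and $u_k$ converges, or $Y_k\to\infty$ and $u_k/(r_k-r_a)\asymp Y_k$.

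Thus $u_k$ is bounded below unless $k$ is worse than $a$ and $Y_k\to\infty$. In particular, $u_i$ is bounded below. For an exceptional $k$ we have $u_k\to-\infty$, and
\[
p_k/p_i\le Ke^{g_i-g_k}\le Ke^{(u_k-u_i)/M}\to0 .
\]
In that case $Y_k=o(Y_i)$, so $u_i\to\infty$ and $u_k=o(u_i)$. In all cases, $(|D|+1)u_i+\sum_Qu_k$ is bounded below.

The definition of $M$ gives $\sum_D\nu_k=(|D|+1)M$. Since the preferences sum to zero, $(|D|+1)u_a=\sum_D\nu_kg_k-\sum_Qu_k$. Consequently,
\[
(|D|+1)Mg_i=\sum_D\nu_kg_k-\sum_Qu_k-(|D|+1)u_i\le(|D|+1)M\max_Dg_k+K.
\]
So either the minimum defining $d$ is attained in $Q$, or $g_i\le d+\gamma+K$. In both cases Lemma~\ref{lem:gnl}(i)--(ii) gives \eqref{eq:pQ}.

\emph{Step 3: $\gamma$ is bounded for a positive fraction of the clock.} Let $\rho$ be the orthogonal projection of $u$ onto the subspace
\[
\Big\{x:\ x_k=0\text{ for }k\in Q,\ \ \sum_kx_k=0,\ \ \la x,v^a\ra=0\Big\}.
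\]
On $D\cup\{a\}$, the vector $u-\rho$ equals $\lambda v^a$ plus a constant, for some $\lambda$. Thus $\rho_a-\rho_k=\nu_k(g_k-\lambda)$ for $k\in D$. The identity $\la\rho,v^a\ra=0$ reads $\sum_D(\nu_k-M)\nu_k(g_k-\lambda)=0$. So $\lambda$ is an average of the $g_k$, $k\in D$, with fixed positive weights, and
\[
\|\rho\|\asymp\gamma\asymp\lambda-\min_Dg_k .
\]

We bound $\la\rho,Hr\ra$ pair by pair, using \eqref{eq:lap} and Lemma~\ref{lem:gnl}.
\begin{itemize}
\item Pairs that meet $Q$ contribute at most $Kp_Q\|\rho\|$.
\item Let $j,k\in D$ with $\nu_j=\nu_k=1$, and put $x=\max\{g_j,g_k\}-d$. Then $|\rho_j-\rho_k|\le x$ and $w_{jk}\le C\min\{p_j,p_k\}\le Khe^{-x}$. The pair contributes at most $Kh$.
\item Any other pair in $D$ contributes $o(h)\|\rho\|$.
\item The pair $\{a,k\}$ with $k\in D$ contributes
\[
w_{ak}(r_a-r_k)\nu_k\big[(g_k-\min_Dg_j)-(\lambda-\min_Dg_j)\big]\le Kh-c\,w_{ak}\|\rho\|,
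\]
because $r_a>r_k$ and $w_{ak}\le Khe^{-(g_k-d)}$.
\end{itemize}
Since $\sum_Dw_{ak}\ge c(1-p_a-p_Q)\ge ch-Kp_Q$, we conclude that
\[
\la\rho,Hr\ra\le Kh-ch\|\rho\|+Kp_Q\|\rho\| .
\]

Let $\Psi_t=(1+\|\rho(t)\|^2)^{1/2}$. Concavity of the square root, \eqref{eq:var}, and $\Psi_t-1\le\|\rho(t)\|\le\Psi_t$ give
\[
\E[\Psi_{t+1}-\Psi_t\mid\F_t]\le\alpha_t\frac{\la\rho,Hr\ra+Kh}{\Psi_t}\le\alpha_t\Big(\frac{Kh}{\Psi_t}-ch+Kp_Q\Big).
\]
As $|\Psi_{t+1}-\Psi_t|\le\|u(t+1)-u(t)\|$, the martingale part of $\Psi_t$ is $o(Z_t)$. Summing, and using $\Psi_t\ge0$ and \eqref{eq:rare}, we find $c'>0$ with
\[
\sum_{s<t}\alpha_sh(u(s))/\Psi_s\ge c'Z_t
\]
for large $t$. The rounds with $\Psi_s\le2/c'$ therefore account for at least $c'Z_t/2$ of the clock. In these rounds $\gamma$ is bounded, so $p_Q\ge ch$ by \eqref{eq:pQ}. This contradicts \eqref{eq:rare}.
\end{proof}

\subsection{Growth of the preferences and of the regret}

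\begin{prop}\label{prop:rate}
For a GNL model, almost surely on $\{J=1\}$, we have $Z_t\asymp\ln\Lambda_t$ and $u(t)/\ln\Lambda_t\to v^1$. If $\alpha_t=\alpha$ is constant, then on the same event
\[
\lim_{T\to\infty}\frac{\Reg_T}{\ln T}=\frac{\|v^1\|^2}{\alpha}.
\]
\end{prop}
\begin{proof}
Write $\nu_k=\nu_{k|1}$ and $M=M_1$. For every $y$,
\[
\la y,v^1\ra=\sum_{k}(\nu_k-M)_+(y_1-y_k),\qquad\|v^1\|^2=\sum_k(\nu_k-M)_+\nu_k .
\]
Take a limit path of the run. Put $\lambda=\la y,v^1\ra/\|v^1\|^2\ge d(y)$ and $\rho=y-\lambda v^1$. If $k\ne1$ is active, then
\[
\rho_1-\rho_k=\nu_kd-\max\{\nu_k,M\}\lambda\le0.
\]
If $j,k\ne1$ and $\omega_{jk}>0$, then both arms are active and $\nu_j=\nu_k$, so $\rho_j=\rho_k$. Hence $\frac{d}{dz}\|\rho\|^2=2\la\rho,\dot y\ra\le0$, and $\rho=0$. Since $d(v^1)=1$, we obtain $y=d(y)v^1$.

Now let $t_j\to\infty$ and take a limit path with $L_j=Z_{t_j}$. By Lemma~\ref{lem:gnl}(i),
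\[
\Lambda_{t_j}=\sum_{s<t_j}\frac{Z_{s+1}-Z_s}{h(u(s))}=L_j\int_0^1\exp\big(L_jd(y(z))+o(L_j)\big)\,dz .
\]
By Lemma~\ref{lem:grow}, $d(y)$ is increasing. So $L_j^{-1}\ln\Lambda_{t_j}\to d(y(1))\in[\kappa,K]$, and $u(t_j)/\ln\Lambda_{t_j}\to v^1$. Every sequence has such a subsequence, which proves the first two claims.

For the regret, \eqref{eq:lap} and Lemma~\ref{lem:gnl}(ii)--(iii) give
\[
-\la\nu,Hr\ra=\sum_kp_k(r_1-r_k)+o(h).
\]
Summing with the help of \eqref{eq:rec},
\[
\alpha\sum_{s<t}\sum_kp_k(u(s))(r_1-r_k)=-\la\nu,u(t)\ra+o(Z_t)=\big(\|v^1\|^2+o(1)\big)\ln t .
\]
The double sum is the compensator of $\Reg_{t-1}$. By the strong law, their ratio tends to one.
\end{proof}

The vector $v^1$ is the point of least norm in $\{y:y_1-y_k\ge\nu_{k|1}\text{ for all }k\}$. Since $\nu_{k|1}\le1$, the constant $\|v^1\|^2$ is at most its MNL value $(n-1)/n$. This is a statement about individual runs, not about expected regret.

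\subsection{A sufficient condition}

We return to general models. Fix an arm $a$ and write $\nu_k=\nu_{k|a}$. Call $Q\subseteq A\setminus\{a\}$ \emph{admissible} if it contains every arm better than $a$, and
\[
\nu_k<\bar\nu_Q:=\frac1{n-|Q|}\sum_{j\notin Q}\nu_j\qquad\text{for all }k\in Q .
\]
Let $\bar y$ be the average of $y_j$ over $j\notin Q$, and define
\[
\varphi(y)=\min\Big\{d_a(y),\ \min_{k\in Q}\big[(\bar\nu_Q-\nu_k)d_a(y)+\bar y-y_k\big]\Big\}.
\]
This function is Lipschitz and positively homogeneous. It equals $d_a$ if $Q$ is empty.

\begin{lem}\label{lem:attract}
Let $Q$ be admissible for $a$. For all $\eta,b,\delta>0$ there is $L$, depending on the step sizes only through $\bar\alpha$, with the following property. For every $s$, on the event
\begin{equation}\label{eq:entry}
\|u(s)\|\ge L,\qquad\varphi(u(s))\ge\eta\|u(s)\|,\qquad b_s\le b,
\end{equation}
the run settles on $a$ with probability at least $1-\delta$ given $\F_s$.
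\end{lem}
\begin{proof}
Consider a limit path on an interval where $\varphi>0$. Averaging $y_a-y_j\ge\nu_jd$ over $j\notin Q$ gives $y_a\ge\bar y+\bar\nu_Qd$. Hence $y_a-y_k-\nu_kd\ge\varphi>0$ for $k\in Q$, and these arms are inactive. Their preferences are constant, and so is $\bar y$. By Lemma~\ref{lem:grow}, $\dot\varphi\ge\theta$ almost everywhere, for a constant $\theta\in(0,\eta]$ that does not depend on the path.

Put $X_t=\|u(s)\|+Z_t-Z_s$. We claim that there are $\zeta,L_0>0$ for which the following deterministic statement holds. If $\|u(s)\|\ge L_0$, $\varphi(u(s))\ge\eta\|u(s)\|$, $Z_t\to\infty$, and $\|\Xi(t)-\Xi(s)\|\le\zeta X_t$ for all $t\ge s$, then
\[
\varphi(u(t))\ge\theta X_t/2\qquad\text{for all }t\ge s.
\]
Otherwise there are counterexamples with $\zeta\to0$ and $\|u(s)\|\to\infty$. Start each of them at its round $s$, and let $L_j$ be the value of $X_t$ at the first violation. Lemma~\ref{lem:compact} yields a limit path with $x:=\|y(0)\|\le1$ and
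\[
\varphi(y(0))\ge\theta x,\qquad\varphi(y)>0\text{ on }(0,1-x),\qquad\varphi(y(1-x))\le\theta/2 .
\]
But the first paragraph gives $\varphi(y(1-x))\ge\theta x+\theta(1-x)=\theta$. This proves the claim. Since $d_a\ge\varphi$, the last part of Lemma~\ref{lem:noise} completes the proof.
\end{proof}

It remains to reach the event \eqref{eq:entry}. We do this first for the best arm.

\begin{lem}\label{lem:best}
The run settles on arm $1$ with positive probability.
\end{lem}
\begin{proof}
Choose $b$ so large that arm $1$ has a reward in $[r_1,b]$ with positive probability, each arm $k$ has a reward in $[-b,r_k]$ with positive probability, and all $|r_k|\le b$. We prescribe the outcome of round $t$ as follows.
\begin{itemize}
\item If $B_t\le(r_1+r_2)/2$, arm $1$ is sampled and $R_t\in[r_1,b]$.
\item Otherwise, an arm $k\ne1$ with the largest preference among the arms $2,\dots,n$ is sampled, and $R_t\in[-b,r_k]$.
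\end{itemize}
Any finite number of initial rounds follow this rule with positive probability. While they do, $b_t\le b$, and each preference changes by at most a constant $K_1$ per round.

In the first case $u_1$ rises and all other preferences fall. In the second case $u_k$ falls and all others rise, by the same total amount. Let $\Phi=\sum_{j\ne1}(u_j)_+$. It can increase only in the second case with $u_k<K_1$, and then its new value is at most $2nK_1$. So $\Phi$ is bounded by a deterministic constant $K$.

As long as $u_1$ is below a given level, $u$ stays in a compact set, and each round raises $u_1$ by at least $c\alpha_t$. Since $\Lambda_t\to\infty$, every level is passed by some deterministic round $s$. Moreover, $d_1(u)\ge c(u_1-K)$ and $u_1\le\|u\|\le2(u_1+K)$ for large $u_1$. Hence, for $Q=\emptyset$, a fixed $\eta>0$ and every $L$, the event \eqref{eq:entry} has positive probability for some $s$. Apply Lemma~\ref{lem:attract}.
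\end{proof}

\begin{lem}\label{lem:transfer}
Let the reward laws be mutually absolutely continuous, and let $Q$ be admissible for $a$. Suppose that, after some permutation of the laws among the arms, $\liminf\varphi(u(t))/Z_t>0$ with positive probability. Then, in the original problem, the run settles on $a$ with positive probability.
\end{lem}
\begin{proof}
In the permuted problem, $\|u(t)\|=O(Z_t)$ and $\sup_tb_t<\infty$. So there are $\eta,b>0$ such that, for every $L$, the event \eqref{eq:entry} has positive probability in that problem for some $s$. Take $L$ from Lemma~\ref{lem:attract} for the original problem, with $\delta=1/2$. The event is determined by the first $s-1$ arms and rewards, whose distributions in the two problems are equivalent. It therefore has positive probability in the original problem as well.
\end{proof}

We can now prove the two main results.

\begin{thm}\label{thm:main}
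Consider Algorithm~\ref{algo} with any GNL model and any initial preferences, under Assumption~\ref{ass:run}.
\begin{itemize}
\item[(i)] Almost surely there is an arm $J$ such that $p_J(u(t))\to1$ and $\{1,\dots,J-1\}\subseteq S_J$. Moreover, $\E[\Reg_T]/T\to\E[r_1-r_J]$.
\item[(ii)] If the reward laws are mutually absolutely continuous, then for every arm $a$,
\[
\P(J=a)>0\quad\Longleftrightarrow\quad\{1,\dots,a-1\}\subseteq S_a .
\]
\end{itemize}
In particular, the algorithm converges almost surely to the best arm on every instance if and only if the model is balanced.
\end{thm}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:settle}, Proposition~\ref{prop:nec} and bounded convergence. For (ii), suppose that $\{1,\dots,a-1\}\subseteq S_a$ and take $Q=S_a$. The definition of $M_a$ gives $\bar\nu_Q=M_a$, so $Q$ is admissible. The vector $v^a$ vanishes on $Q$, sums to zero, and has $d_a(v^a)=1$. Hence $\varphi(v^a)>0$.

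Permute the laws so that $a$ becomes the best arm. By Lemma~\ref{lem:best} and Proposition~\ref{prop:rate}, with positive probability $u(t)/\ln\Lambda_t\to v^a$ and $Z_t\asymp\ln\Lambda_t$. Lemma~\ref{lem:transfer} now gives $\P(J=a)>0$.

If the model is balanced, all shadows are empty and (i) gives $J=1$. If $i\in S_a$, apply (ii) to an instance in which $i$ is best and $a$ is second best.
\end{proof}

\begin{thm}\label{thm:arum}
Consider Algorithm~\ref{algo} with any ARUM and any initial preferences, under Assumptions~\ref{ass:model} and~\ref{ass:run}.
\begin{itemize}
\item[(i)] If the model is strictly balanced, then $p_1(u(t))\to1$ almost surely.
\item[(ii)] Suppose that \eqref{eq:bal} fails for the pair $(i,a)$. Take any instance with mutually absolutely continuous reward laws in which $i$ is best and $a$ is second best. Then $p_a(u(t))\to1$ with positive probability, and the expected regret is linear.
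\end{itemize}
\end{thm}
\begin{proof}
For (i), the run settles on some $J$ by Theorem~\ref{thm:settle}. Its limit paths have $y_1\ge0$. If $J\ne1$, Lemma~\ref{lem:level} gives $\nu_{1|J}\le M_J$, contrary to strict balance.

For (ii), the failure of \eqref{eq:bal} says exactly that $Q=\{i\}$ is admissible for $a$. Permute the laws so that $a$ is best and $i$ is worst. The drift of $u_i$ is then nonpositive, so
\[
\bar u(t)-u_i(t)=-\frac n{n-1}u_i(t)\ge-o(Z_t).
\]
By Lemma~\ref{lem:best}, the permuted run settles on $a$ with positive probability, and on this event $\liminf\varphi(u(t))/Z_t>0$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\section{Applications: Nested Logit Bandit Algorithms}\label{s5}

Theorem~\ref{thm:main} takes a simple form for the Nested Logit Gradient Bandit Algorithm.

\begin{cor}\label{cor:nl}
Consider an NL model and mutually absolutely continuous reward laws. Let $N_\ell$ be the nest of the best arm, and let $m=n-|N_\ell|$. If the second-best arm belongs to $N_\ell$ and
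\[
\mu_\ell<\frac m{m+1},
\]
then the algorithm converges to a suboptimal arm with positive probability and has linear expected regret. In every other case it converges almost surely to the best arm.
\end{cor}
\begin{proof}
By Example~\ref{ex:nl}, an arm $a\ge2$ has $\{1,\dots,a-1\}\subseteq S_a$ exactly when $\{1,\dots,a\}\subseteq N_\ell$ and $\mu_\ell<m/(m+1)$.
\end{proof}

The next corollary describes the models that remain safe when unrelated arms are added.

\begin{cor}
A GNL model stays balanced after adding any number of new arms in singleton nests if and only if $\nu_{k|a}=1$ for all $k\ne a$. Among NL models, only MNL has this property. Every GNL model acquires it when each arm is given a positive share in a singleton nest.
\end{cor}
\begin{proof}
Adding such arms leaves the old values $\nu_{k|a}$ unchanged, and all new values equal one. The right side of \eqref{eq:bal} is always below one, and it tends to one as arms are added. This proves the first claim. The other two follow from the formula in Lemma~\ref{lem:gnl}.
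\end{proof}

Theorem~\ref{thm:main} does not say how likely failure is. The following example shows that it can be nearly certain, even from the usual initialization.

\begin{prop}
Let $n=3$, $N_1=N_2=\{1,2\}$, $N_3=\{3\}$, $\mu_1=\mu_2=1/3$, and
\[
(\sigma_{11},\sigma_{21})=(0.8,0.9),\qquad(\sigma_{12},\sigma_{22})=(0.2,0.1),\qquad\sigma_{33}=1 .
\]
Let $u(1)=0$ and $r=(1+x,1,0)$, where $x>0$ is sufficiently small and fixed. With a constant step size $\alpha$, we have $\P(J=2)\to1$ as $\alpha\to0$.
\end{prop}
\begin{proof}
Here $S_2=\{1\}$ and $v^2=\frac12(0,1,-1)$. Consider the exact gradient flow $\dot u=H(u)r$ started at zero.

First let $x=0$. Then $\dot u=p_3\,(p_1,p_2,-p_1-p_2)$. Each coordinate is monotone and the flow has no rest point, so $u_3\to-\infty$. The ratio $p_2/p_1$ depends only on $u_2-u_1$, and increases to infinity with it. At $u=0$, the difference $p_2-p_1$ is a positive multiple of
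\[
217\cdot1241^{-2/3}-7\cdot9^{-2/3}>0 .
\]
The derivative of $u_2-u_1$ with respect to $-u_3$ is $(p_2-p_1)/(p_1+p_2)$. It is therefore positive and increases to one. Hence $u/|u_3|\to(0,1,-1)$.

With $g_1=3(u_2-u_1)$ and $g_3=u_2-u_3$, the flow thus enters the open set $\Omega=\{g_3>K_2,\ g_1-g_3>K_2\}$, whatever the constant $K_2>0$. On $\Omega$, Lemma~\ref{lem:gnl}(i) gives, uniformly in $x\in[0,1]$,
\[
\dot u=h\big[(0,1,-1)+O(e^{g_3-g_1})\big].
\]
Fix $K_2$ so large that $\dot g_3\ge h$ and $\dot g_1-\dot g_3\ge h/2$ on $\Omega$. Then $\Omega$ is invariant. The integral of $h$ diverges, since otherwise $u$ would converge and $h$ would have a positive limit. So any trajectory that enters $\Omega$ tends to infinity in the direction $v^2$. By continuous dependence, the trajectory from zero enters $\Omega$ for all small $x>0$.

Fix such an $x$ and $\delta>0$. Take $a=2$, $Q=\{1\}$ and $\eta=\varphi(v^2)/(2\|v^2\|)$. By \eqref{eq:max}, there is $b$, independent of $\alpha$, with $\P(\sup_tb_t\le b)\ge1-\delta$. Let $L$ be given by Lemma~\ref{lem:attract} with $\bar\alpha=1$. At some time $T_0$, the flow satisfies $\|u\|>L$ and $\varphi(u)>\eta\|u\|$.

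By \eqref{eq:var} and Doob's inequality, $\max_{t\le\lceil T_0/\alpha\rceil}\|\Xi(t)\|\to0$ in probability as $\alpha\to0$. Since $H$ is Lipschitz, Gronwall's inequality shows that $u(\lceil T_0/\alpha\rceil)$ converges in probability to the value of the flow at $T_0$. Lemma~\ref{lem:attract} gives $\liminf_{\alpha\to0}\P(J=2)\ge(1-\delta)^2$.
\end{proof}

Finally, Corollary~\ref{cor:nl} gives the long-run behavior in the three simulated environments of \citet{melo}, with Gaussian rewards.
\begin{itemize}
\item Their ten-armed environment has independent, identically distributed means. In the specifications NL~1 and NL~2, every nest parameter is below its threshold. The expected regret is linear whenever the two best arms share a nest. This happens for a fraction $1/9$ and $8/45$ of the instances, respectively.
\item In their nine-armed environment, where NL outperforms softmax, the three good arms lie in three different nests. Whenever the two best arms are among these three, the algorithm converges for all nest parameters.
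\item In their $25$-armed environment, the nest of the best arm has five members. Its parameter, $0.95$ or $0.65$, is below $20/21$. The expected regret is linear on the one sixth of the instances in which the second-best arm lies in that nest.
\end{itemize}
These statements concern long horizons, and do not conflict with averages over $1000$ rounds.

\end{document}
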